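# Complete Timed Game Abstractions of Generic Controllable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a smooth controllable system, satisfying a generic nondegeneracy condition, can be abstracted completely by timed game automata. Complete means that the game and the system have the same traces up to a prescribed precision, on a compact region and for all inputs with a dwell time and values in a finite generic set. The games are required to use a bounded number of transitions per unit of time.

We prove that complete abstractions always exist on the infinite horizon if and only if all hyperbolic periodic trajectories have the same number of unstable multipliers. In that case one ordinary clock suffices, and the system need not be stable. Otherwise, for some region, controls, dwell time and precision, completeness up to time $T$ requires a game of size exponential in $T$. This holds even with any number of clocks, real constants and affine clock updates.

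## 1. Introduction

Control theory describes a plant by differential equations, and its design methods mostly address stability. Computer science has algorithms that synthesize strategies for timed games from reachability and timing requirements [4]. An abstraction connects the two. A sound abstraction contains every behavior of the plant. A complete one also has no spurious behaviors, so that its counterexamples say something about the plant.

Sloth and Wisniewski [1] abstracted control systems by timed games, using level sets of Lyapunov functions. To improve accuracy they replaced clock resets by affine updates, which put the games beyond existing synthesis tools. They gave conditions for soundness and defined completeness, but did not determine when it can be achieved. Their later results on completeness [2, 3] concern level-set partitions of autonomous systems.

The goal of this paper is to decide which control systems have complete timed game abstractions, however these are constructed, and whether affine updates enlarge that class.

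For finite abstractions, two-sided guarantees are known under incremental stability [5, 6]. Without it, there are sound abstractions [7], abstractions that are complete relative to a perturbed system [8], and pairs of one-sided abstractions for monotone systems [9]. These are all sufficient conditions. The size bounds in [10] apply to finite partitions of autonomous systems, and not to automata with real-valued variables.

The main result is Theorem 2, a necessary and sufficient condition for controllable systems that are nondegenerate in the sense of Definition 2. It states that complete abstractions exist precisely when all hyperbolic cycles have the same index, and that one clock without affine updates is then enough. The negative half is Theorem 1, an exponential lower bound that needs only controllability and a bracket condition at one point. For systems with an exponentially stable equilibrium, Corollary 1 gives a converse to the approach of [5, 6]: contraction is necessary.

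Our notion of completeness differs from that of [1]. We compare traces rather than reachable sets, as temporal specifications require, and we allow an error $\varepsilon$. Inputs have a dwell time, and games have a finite transition rate.

Several ideas are borrowed. Coding a hyperbolic system by pseudo-orbits on a finite net is due to Bowen [11], and hyperbolic control sets are studied in [12, 13]. The absence of bounded costates is a condition of Mañé [14], linked to shadowing in [15]. Deducing uniform estimates from robustly hyperbolic periodic orbits also goes back to Mañé [16]; see [17] for Floquet conditions on affine control systems. Counting convex pieces to prove nonrepresentability appears in [18]. The second variation in the switching times is classical [19].

Section 2 gives the definitions, and Section 3 constructs the one-clock game. Section 4 relates cycles to costates, Section 5 proves the lower bound, and Section 6 proves the main result. Section 7 contains examples, and Section 8 concludes.

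### 1.1 Notation

Covectors are row vectors. We write $\operatorname{ad}_f g=[f,g]=Dg\,f-Df\,g$. If $\phi^t$ is the flow of $f$, the pullback satisfies $\frac{d}{dt}(\phi^t)^*g=(\phi^t)^*[f,g]$. The positive constants $C$ and $c$ may change from line to line.

## 2. Preliminaries

This section defines the systems, the games, and the relation between them.

A control system $\Gamma=(X,U,f)$ consists of nonempty open sets $X\subseteq\mathbb R^n$, $U\subseteq\mathbb R^m$ and a $C^\infty$ map $f:X\times U\to\mathbb R^n$. Put $f_v=f(\cdot,v)$, with flow $\phi_v^t$. An *input* is a right-continuous, piecewise constant function with values in $U$. A *trajectory* is a solution of $\dot x=f(x,u(t))$ in $X$. It is *entire* if it is defined on $\mathbb R$ and stays in a compact subset of $X$. The system is *controllable* if any point of $X$ can be steered to any other by a trajectory.

Let $\Phi(t,s)$ be the transition matrix of the linearization along a trajectory. The *derivative* of a trajectory on $[s,t]$ is $\Phi(t,s)$. A *costate* is a covector function satisfying $p(s)=p(t)\Phi(t,s)$.

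**Definition 1 (Cycle and Index).** A matrix is *hyperbolic* if it has no eigenvalue of modulus one. Its *index* is the number of eigenvalues of modulus greater than one, with multiplicity. A *cycle* is a trajectory on $[0,T]$, $T>0$, with $x(T)=x(0)$; equilibria are included. Hyperbolicity and index of a cycle refer to its derivative.

**Definition 2 (Nondegenerate System).** Let $b_{v,i}=\partial_{u_i}f(\cdot,v)$. The system is *nondegenerate* with respect to a dense set $U_0\subseteq U$ if the following hold for all $v\in U_0$.

- **(N1)** The zeros of $f_v$ are hyperbolic, and none is a zero of $f_w$ for another $w\in U_0$.
- **(N2)** Wherever $f_v(x)\ne0$, the 1-jets $(g(x),Dg(x))$ of the fields $g=\operatorname{ad}_{f_v}^j b_{v,i}$, $j\ge0$, $1\le i\le m$, span $\mathbb R^n\times\mathbb R^{n\times n}$.

**Proposition 1.** *For every countable dense $U_0$, the nondegenerate systems form a residual set in the Whitney $C^\infty$ topology.*

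*Proof.* By the jet and multijet transversality theorems [20, Ch. II], the jet extension of a generic map is transverse to a given submanifold. It therefore avoids any semialgebraic set whose codimension exceeds the dimension of the source. It suffices to show that, for fixed control values, each failure has codimension greater than $n$ in the jets over $X$.

A nonhyperbolic zero has codimension at least $n+1$, and a common zero has codimension $2n$. For (N2), fix the jet of $f_v$ and take coordinates in which $f_v=\partial_1$. Failure implies that some nonzero linear functional annihilates the 1-jets of $\partial_1^jb_{v,1}$ for $0\le j\le r$. For a fixed functional these are $r+1$ independent conditions on the jet of $b_{v,1}$. Up to scale, the functional has $n^2+n-1$ parameters. The codimension is thus at least $r+2-n^2-n$, which exceeds $n$ for $r=n^2+2n$. ∎

From now on a dense set $U_0\subseteq U$ is fixed.

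**Definition 3 (Design).** A *design* is a triple $(Q,K_U,\tau)$ with $Q\subset X$ compact, $K_U\subset U_0$ finite, and $\tau>0$. An input is *admissible* if it takes values in $K_U$ and its switching times are at least $\tau$ apart.

Admissible inputs form a compact family under convergence of their switching times on bounded intervals. We use this to pass to limits of trajectories and their transition matrices.

**Definition 4 (Extended Timed Game).** An *extended timed game* $\mathcal G$ has finitely many locations, transitions and clocks, and a set of initial locations. Clocks start at zero and grow at unit speed. Guards and invariants are conjunctions of comparisons of clocks with real constants. Each transition applies an affine map to the vector of clocks.

Each location is labeled by a point of $\mathbb R^n$, representing its cell, and by a control in $K_U$. The controllable transitions are those that change the control. The size $|\mathcal G|$ is the number of locations and transitions. The game is *ordinary* if its constants are rational and its updates only reset clocks to zero.

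Runs have the usual semantics [1]. The *output* $y(t)$ of a run is the point labeling its location after all transitions at time $t$. A run *has input* $u$ if it starts with control $u(0)$ and its controllable transitions are exactly the switches of $u$.

**Definition 5 (Complete Abstraction).** Fix a design, $\varepsilon>0$, $\nu\ge1$ and $T\in(0,\infty]$. A game is *$\varepsilon$-complete up to time $T$ with rate $\nu$* if the following hold for every finite $T'\le T$ and every admissible input $u$ on $[0,T']$.

- **(S)** For each trajectory $x$ in $Q$ with input $u$, some run with input $u$ and at most $\nu(1+T')$ transitions satisfies $\sup_t|x(t)-y(t)|\le\varepsilon$.
- **(C)** For each run with input $u$, some trajectory $x$ with input $u$ satisfies $\sup_t|x(t)-y(t)|\le\varepsilon$.

**Remark 1.** The rate limits how much computation a game can perform per unit of time. The games of [1] obey such a limit whenever their lower time bounds are positive. Indeed, between two switches, consecutive crossings in one slice-family are separated by one of these bounds.

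## 3. Generation of a One-Clock Game from a Finite Net

This section constructs an ordinary game and shows that it is complete for all time if the design satisfies the following condition.

**(H)** No entire trajectory with an admissible input has a nonzero bounded costate.

Fix a design and $\varepsilon>0$. Choose a compact neighborhood $Q_1$ of $Q$ in $X$ and a rational $h\in(0,\tau)$. We take $h$ so small that, within time $h$, solutions from $Q_1$ with admissible inputs stay in a compact subset of $X$ and move at most $\varepsilon/2$.

Their time-$h$ maps have the form $g_{v,u,s}=\phi_u^{h-s}\circ\phi_v^s$. These maps have uniformly bounded first and second derivatives. Fix $\Lambda$ such that, for small $\delta$,
$$|g_{v,u,s}(x)-g_{v,u,s'}(x')|\le\Lambda\delta\qquad\text{if } x\in Q,\ |x-x'|\le\delta,\ |s-s'|\le\delta .$$

**Procedure 1.** Let $h/\delta$ be an integer, and let $\Xi$ be a maximal $\delta$-separated subset of $Q$.

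- **Locations:** $(\xi,u)$ and $(\xi,u,v,i)$, where $\xi\in\Xi$, $u,v\in K_U$ and $0\le i<h/\delta$. Both are labeled by $\xi$ and $u$. Those of the first kind are initial.
- **Clock:** one clock $c$, with invariant $c\le h$.
- **Controllable transitions:** from $(\xi,v)$ to $(\xi,u,v,i)$ for $u\neq v$, with guard $i\delta\le c<(i+1)\delta$.
- **Uncontrollable transitions:** these have guard $c=h$ and reset $c$. One leads from $(\xi,u,v,i)$ to $(\xi',u)$ whenever $|\xi'-g_{v,u,i\delta}(\xi)|\le(\Lambda+1)\delta$. One leads from $(\xi,u)$ to $(\xi',u)$ whenever $|\xi'-\phi_u^h(\xi)|\le(\Lambda+1)\delta$.

The size of this game is at most $C\delta^{-n-1}$.

Given an admissible input, let $g_j$ be its solution map from time $jh$ to time $(j+1)h$. A *$\delta$-chain* is a sequence $\xi_0,\dots,\xi_J\in Q$ with $|\xi_{j+1}-g_j(\xi_j)|\le\delta$.

**Lemma 1.** *Assume (H). There is $C$ such that, for small $\delta$, every $\delta$-chain admits a trajectory with the same input and $|x(jh)-\xi_j|\le C\delta$ for all $j$.*

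*Proof.* Put $A_j=Dg_j(\xi_j)$ for $j<J$, and $A_J=I$. For covectors $p_1,\dots,p_J$, extended by zero, let $q_j=p_j-p_{j+1}A_j$ for $0\le j\le J$, and $q_j=0$ otherwise. We claim that there is an integer $\ell$ such that, for all $1/\ell$-chains, all $p$ and all $j$,
$$|p_j|\le\tfrac12\max_{|i-j|\le\ell}|p_i|+\ell\max_{|i-j|\le\ell}|q_i|.\tag{1}$$

Otherwise, take a counterexample for each $\ell$, normalize $|p_j|=1$, and translate $j$ to the origin. Within distance $\ell$ of the origin we then have $|p_i|\le2$ and $|q_i|\le1/\ell$. Pass to a convergent subsequence. If an end of the chain stays at bounded distance, the limiting recursion $p_i=p_{i+1}A_i$ propagates zero from that end to the origin, which is impossible. Hence the limit is an entire trajectory with a nonzero bounded costate, contrary to (H).

Iterating (1) gives
$$|p_j|\le\ell\sum_{k\ge0}2^{-k}\max_{|i-j|\le(k+1)\ell}|q_i|.$$
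Summing over $j$ gives $\sum|p_j|\le C\sum|q_j|$. The map $p\mapsto q$ is the adjoint of $(L\zeta)_j=\zeta_{j+1}-A_j\zeta_j$. By duality, every equation $L\zeta=e$ has a solution with $\|\zeta\|_\infty\le C\|e\|_\infty$.

Now let $G(\zeta)_j=\xi_{j+1}+\zeta_{j+1}-g_j(\xi_j+\zeta_j)$. Then $\|G(0)\|_\infty\le\delta$. For small $\delta$, we have $\|DG-L\|\le1/(2C)$ on the ball of radius $2C\delta$. Starting from zero, repeatedly add a solution of $L\zeta'=-G(\zeta)$ that obeys the above bound. Each step halves the residual, so the iteration converges to a zero of $G$ in that ball. ∎

**Proposition 2.** *For every design and $\varepsilon>0$, Procedure 1 gives ordinary one-clock games with rate $1+2/h$ as follows.*

1. *For each $T\ge1$, some game of size at most $e^{CT}$ is $\varepsilon$-complete up to time $T$.*
2. *If (H) holds, some game is $\varepsilon$-complete up to time $\infty$.*

*Proof.* For (S), choose $\xi_j\in\Xi$ within $\delta$ of $x(jh)$. Each sampling interval contains at most one switch. By the choice of $\Lambda$, the $\xi_j$ are the successive points of a run with the same input. Its error is at most $\delta+\varepsilon/2$.

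For (C), the successive points of any run with an admissible input form a $(2\Lambda+1)\delta$-chain. Under (H), Lemma 1 gives a trajectory within $C\delta+\varepsilon/2$ of the output. Without (H), the trajectory from $\xi_0$ stays within $e^{CT}\delta+\varepsilon/2$ of the output up to time $T$, provided $e^{CT}\delta$ is small. An exponentially small $\delta$ therefore suffices. ∎

The run in (S) is produced online from the sampled cells. Strategies for this game, which can be computed as in [4], can therefore be executed on the plant while it stays in $Q$.

## 4. Properties of the Cycles

The purpose of this section is to derive (H) from a condition on cycles. We first show that the input can steer both the state and the derivative.

**Lemma 2.** *Let $\Gamma$ be nondegenerate, $v\in U_0$, and $f_v(a)\ne0$. Let $b=\phi_v^s(a)$ with $s>0$, and $\Phi=D\phi_v^s(a)$.*

1. *For all $(a',b',\Phi')$ near $(a,b,\Phi)$, some trajectory from $a'$ to $b'$ has derivative $\Phi'$.*
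2. *Suppose that $\Gamma$ is controllable and $Q\subset X$ is compact. There is $C$ such that, for each $y\in Q$, there are trajectories from $y$ to $a$ and from $b$ to $y$ whose derivatives and their inverses have norm at most $C$.*

*Proof.* Lift each vector field $g$ to $\hat g(x,\Psi)=(g(x),Dg(x)\Psi)$ on $X\times GL_n(\mathbb R)$. Lifting preserves brackets, and $\hat g(a,I)$ is the 1-jet of $g$ at $a$.

Consider the endpoint map of the lifted system from $(a,I)$. Suppose a covector annihilates its differential on all step perturbations of the constant input $v$. Transported to time zero, this covector annihilates $((\hat\phi_v^t)^*\hat b_{v,i})(a,I)$ for all $t\in[0,s]$. Differentiating at $t=0$ and using (N2) shows that it is zero. The endpoint map is thus a submersion on a finite-dimensional family of inputs. The implicit function theorem gives part 1.

For part 2, an input steering $y$ to $a$ takes nearby points close to $a$. Part 1 takes these to $b$ with derivative $\Phi$, and a fixed trajectory returns from $b$ to $a$.

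In the other direction, an input steering $b$ to $y$ maps a neighborhood of $b$ diffeomorphically onto a neighborhood of $y$. Points near $b$ are reached by going from $b$ to $a$ and using part 1. Both constructions give locally uniform bounds, and $Q$ is compact. ∎

Let $|A|_j$ be the largest absolute value of a $j\times j$ minor of $A$, with $|A|_0=1$.

**Lemma 3.** *Let $\mathcal S\subset GL_n(\mathbb R)$ be a semigroup whose hyperbolic elements all have index $k$, and let $\mathcal O$ be a neighborhood of $I$. There is $C$ such that, whenever $A\mathcal O\subset\mathcal S$ and $B\mathcal O\subset\mathcal S$,*
$$|A|_j\le C|A|_k\quad(0\le j\le n),\qquad \|(A^{-1}-B)^{-1}\|\le C.$$

*Proof.* Every interior point $M$ of $\mathcal S$ is hyperbolic. Otherwise $(1\pm\eta)M$ would be hyperbolic with different indices for small $\eta$. Shrink $\mathcal O$ to an open cube centered at $I$. For $R,R'\in\mathcal O$, the matrices $AR$ and $BR'AR$ are interior points, so they have index $k$.

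The $j\times j$ minors of $A$ occur, up to sign, among the coefficients of the polynomial $R\mapsto\operatorname{tr}\wedge^j(AR)$. All norms on polynomials of bounded degree are equivalent, so
$$|A|_j\le C\sup_{R\in\mathcal O}|\operatorname{tr}\wedge^j(AR)|.$$
Any product of $j$ eigenvalues of $AR$ is at most, in modulus, the product of the $k$ largest. That product is the spectral radius of $\wedge^k(AR)$, which is at most $C|A|_k$. This proves the first estimate, for both $A$ and $B$.

Next consider
$$D(R,R')=\det(I-BR'AR)=\sum_j(-1)^j\operatorname{tr}\wedge^j(BR'AR).$$
This polynomial has constant nonzero sign on $\mathcal O^2$, and it is affine in each entry of $R$ and $R'$ separately. On a smaller concentric closed cube, its central value is the mean of its vertex values, and its largest modulus occurs at a vertex. Thus $|D(I,I)|$ bounds its supremum there up to a constant, and hence bounds all its coefficients.

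The homogeneous part of degree $2k$, evaluated at partial permutation matrices, gives any product of a $k\times k$ minor of $A$ and one of $B$, up to sign. Therefore
$$|\det(I-BA)|\ge c\,|A|_k|B|_k.\tag{2}$$

Let $Z=e_\alpha e_\beta^{\top}$ be an elementary matrix. Expanding minors and using the first estimate gives $|B+Z|_j\le C|B|_k$ for all $j$. Hence $|\det(I-(B+Z)A)|\le C|A|_k|B|_k$. Moreover,
$$\det(I-(B+Z)A)=\det(I-BA)\,\bigl(1-e_\beta^{\top}A(I-BA)^{-1}e_\alpha\bigr).$$
By (2), every entry of $A(I-BA)^{-1}=(A^{-1}-B)^{-1}$ is bounded. ∎

**Proposition 3.** *Let $\Gamma$ be controllable and nondegenerate. If all hyperbolic cycles have the same index, then every design satisfies (H).*

*Proof.* Suppose an entire trajectory $x$ with an admissible input has a nonzero bounded costate $p$. Such a trajectory is not constant. If it were, (N1) would force a constant input and a hyperbolic equilibrium, which has no such costate. So it contains an arc as in Lemma 2.

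*Case 1: $p(t)$ does not tend to zero as $|t|\to\infty$.* Along some sequence $|t_j|\to\infty$, the translates of $(x,p)$ converge to an entire trajectory with a nonzero bounded costate $\bar p$. Take an arc of this limit as in Lemma 2, on an interval $[s_0,s_1]$, with derivative $\Phi$. Then $\bar p(s_1)\Phi=\bar p(s_0)$.

Choose large $i,j$ such that $t'=t_i+s_1$ is less than $t''=t_j+s_0$. There is $\Phi'$ near $\Phi$ with $p(t')\Phi'=p(t'')$. By Lemma 2, we can return from $x(t'')$ to $x(t')$ with derivative $\lambda\Phi'$, for any $\lambda$ near one.

The resulting cycles have derivatives $\lambda\Phi'\Phi(t'',t')$. The matrix $\Phi'\Phi(t'',t')$ fixes $p(t')$, so it has eigenvalue one. Taking $\lambda$ slightly below and slightly above one gives hyperbolic cycles of different indices, a contradiction.

*Case 2: $p(t)\to0$ as $|t|\to\infty$.* Translate time so that $x$ has an arc as in Lemma 2 on $[0,s]$, from $a$ to $b$, with derivative $\Phi$. Let $\mathcal S$ be the semigroup of derivatives of cycles based at $a$. There is a neighborhood $\mathcal O$ of $I$ such that $\Psi\Phi\mathcal O\subset\mathcal S$ for the derivative $\Psi$ of every trajectory from $b$ to $a$.

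Let $W_t$ and $W_t'$ be the derivatives of the connections from $x(t)$ to $a$ and from $b$ to $x(-t)$ given by Lemma 2. For $t>s$, Lemma 3 applies to
$$A=W_t\Phi(t,0),\qquad B=\Phi(0,-t)W_t'\Phi .$$
It gives
$$|p(0)|\le C|p(0)(A^{-1}-B)|=C\,|p(t)W_t^{-1}-p(-t)W_t'\Phi|\longrightarrow0,$$
again a contradiction. ∎

## 5. Size of the Abstraction

This section proves the lower bound. Nondegeneracy is not assumed here. We use only the following condition.

**(B)** For some $z\in X$ and $v\in U$, the vectors $\operatorname{ad}_{f_v}^jf_w(z)$, $j\ge1$, $w\in U$, span $\mathbb R^n$.

The condition provides a loop whose endpoint depends nonlinearly on the switching times in every direction.

**Lemma 4.** *Let $\Gamma$ be controllable and satisfy (B). There is a family of inputs with fixed duration and fixed sequence of values, parametrized by $d$ of their switching times $\theta\in\mathbb R^d$ near some $\theta^*$, whose endpoint map $F(x,\theta)$ satisfies the following.*

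1. *$F(z,\theta^*)=z$, and $\partial_\theta F(z,\theta^*)$ is onto.*
2. *For every covector $p\neq0$, the quadratic form $p\,\partial_\theta^2F(z,\theta^*)$ has rank at least $2n+4$ on $\ker\partial_\theta F(z,\theta^*)$.*

*Proof.* For small $s>0$ and $t\in(0,s)$, put $Y_w(t)=(\phi_v^t)^*(f_w-f_v)$. By (B) and differentiation at $t=0$, the vectors $\dot Y_w(t)(z)$ span $\mathbb R^n$. The vectors $Y_w(t)(z)$ then span as well. Choose finitely many pairs $(t_i,w_i)$, with distinct $t_i$ and $w_i\neq v$, for which both families span.

Starting from the constant input $v$ on $[0,s]$, insert near each $t_i$ a sequence of $q=2n+3$ pulses of value $w_i$, on intervals $[t_i+\alpha_{il},t_i+\beta_{il}]$. As a composition of flows, the endpoint map extends smoothly to a neighborhood of $\alpha=\beta=0$.

In the coordinates $y=\phi_v^{-t}(x)$, the state is constant between pulses and follows $Y_{w_i}(t)$ during them. At $\alpha=\beta=0$, its derivative with respect to $\beta_{il}$ is $Y_{w_i}(t_i)(z)$. The differential is therefore onto.

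Now vary only the pulses near $t_i$, subject to $\sum_l(\beta_{il}-\alpha_{il})=0$. The flows of the frozen field $Y_{w_i}(t_i)$ cancel, so the endpoint in these coordinates is
$$z+\tfrac12\sum_l(\beta_{il}^2-\alpha_{il}^2)\,\dot Y_{w_i}(t_i)(z)+O(|(\alpha,\beta)|^3).$$
Thus, for every $p\ne0$, the Hessian in direction $p$ has rank at least $2q-2=4n+4$.

By compactness of the unit sphere, this bound and surjectivity persist at a nearby point with strictly increasing switching times. Restriction to the kernel, which has codimension $n$, lowers the rank by at most $2n$. Finally, append a fixed input that returns to $z$. This composes the endpoint map with a local diffeomorphism, which preserves surjectivity and the ranks on the kernel. ∎

**Theorem 1.** *Let $\Gamma$ be controllable, satisfy (B), and have two hyperbolic cycles of different indices. There are a design and constants $\varepsilon,c>0$ such that, for all large $T$, every extended timed game that is $\varepsilon$-complete up to time $T$ with rate $\nu$ satisfies*
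$$|\mathcal G|\ge e^{cT/\nu}.$$

*Proof.* We construct a large family of inputs that the game must accept. Each path of the game accepts a convex set of inputs, and we show that each such set is exponentially thin in many directions.

*Step 1: the test inputs.* Let the cycles be based at $a_-$ and $a_+$, with indices $k_-<k_+$. Choose a trajectory from $a_-$ to $z$ that ends with a copy of the loop of Lemma 4. Choose one from $z$ to $a_+$ that begins with such a copy.

Replace the finitely many control values involved by nearby distinct elements of $U_0$. The hyperbolic cycles persist with their indices. Since the loop is a submersion, small adjustments of $\theta^*$ and of the two copies restore all endpoint conditions. The rank conditions are open. Let $K_U$ be the resulting set of values.

Choose a closed ball $\Theta$ about $\theta^*$ of radius at most one, and $\varepsilon>0$, both small. We may assume the following whenever $|x-z|\le3\varepsilon$ and $\theta\in\Theta$:

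- the switching times are distinct, and $\partial_\theta F(x,\theta)$ is onto;
- for each unit covector $p$, the form $p\,\partial_\theta^2F(x,\theta)$ on the kernel has at least $2n+4$ eigenvalues of modulus at least $c$.

Let $N=\{\theta\in\Theta:F(z,\theta)=z\}$. Near $\theta^*$ this is a manifold of dimension $d-n$.

For integers $M,K$ and $\theta=(\theta_1,\dots,\theta_K)\in\Theta^K$, let $u_\theta$ consist of the following blocks, in order:

1. $M$ repetitions of the cycle at $a_-$;
2. the connection to $z$;
3. $K$ loops with parameters $\theta_1,\dots,\theta_K$;
4. the connection to $a_+$;
5. $M$ repetitions of the cycle at $a_+$.

These inputs have a common dwell time $\tau>0$. The endpoints of the blocks, called *sample times*, do not depend on $\theta$. For $\theta\in N^K$, the trajectory from $a_-$ takes the *reference values*
$$a_-,\dots,a_-,\ z,\dots,z,\ a_+,\dots,a_+$$
at the sample times. All these trajectories lie in a compact set $Q$ independent of $M$ and $K$. This fixes the design.

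Call $\theta\in\Theta^K$ *feasible* if some trajectory with input $u_\theta$ is within $2\varepsilon$ of the reference values at all sample times. Below, constants do not depend on $M$, $K$ or $\mathcal G$.

*Step 2: the two ends.* Let $g$ be the period map near $a_-$. In an adapted norm, split the difference $\zeta$ of two orbits into stable and unstable parts. For small $\varepsilon$, within distance $2\varepsilon$ of $a_-$ the cone $|\zeta^u|\ge|\zeta^s|$ is forward invariant. Outside this cone, the stable part contracts by a factor $\mu<1$. After $M$ steps in that neighborhood we therefore have
$$|\zeta|\le C\max(|\zeta^u|,\mu^M).$$

Put $w=\mu^M$. The endpoints of all such orbit segments are covered by $Cw^{-k_-}$ sets of diameter $Cw$. Apply the same argument to the inverse period map at $a_+$, enlarging $\mu<1$ if necessary. The starting points there are covered by $Cw^{-(n-k_+)}$ such sets.

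Transport both covers along the fixed connections. Let $H(x,\theta)$ be the endpoint after the $K$ loops. Every feasible $\theta$ has a *witness* $(\alpha,\beta)$ with $H(\alpha,\theta)=\beta$, whose intermediate points are within $2\varepsilon$ of $z$. Since $k_-<k_+$, all witnesses lie in a union of at most
$$Cw^{-(n-1)}\tag{3}$$
sets of diameter $Cw$.

Set $r=w^{1/(4n)}$ and $K=\lfloor\kappa M\rfloor$. We fix $\kappa\in(0,1)$ so small that each of the finitely many expressions $e^{CK}r$ below tends to zero as $M\to\infty$.

*Step 3: for large $M$, no ball of radius $r$ and dimension $(d-n-1)K$ consists of feasible parameters.*

Suppose that $\mathcal B=\{\theta^0+r\zeta:\zeta\in V,\ |\zeta|\le1\}$ is such a ball, where $V$ has codimension $(n+1)K$. Give $\mathcal B$ the probability measure $\mathbb P$ with density proportional to $\chi(\zeta)$. Here $\chi$ is a fixed nonnegative smooth function of $|\zeta|^2$, equal to one for $|\zeta|\le1/2$ and supported in $|\zeta|<1$.

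Take one of the sets in (3) that contains a witness $(\alpha,\beta)$ of a point of $\mathcal B$. Put $\psi(\theta)=H(\alpha,\theta)$. Varying $\theta$ in $\mathcal B$ moves the intermediate points by at most $e^{CK}r$, so they remain within $3\varepsilon$ of $z$. By the chain rule, the derivatives of $\psi$ up to order $2n+4$ are bounded by $e^{CK}$ on $\mathcal B$. Any $\theta\in\mathcal B$ with a witness in the same set satisfies
$$|\psi(\theta)-\beta|\le e^{CK}w.\tag{4}$$

We show that (4) is unlikely. Fix a unit covector $p$, and let $x_0=\alpha,x_1,\dots,x_K$ be the intermediate points for $\theta^0$. Consider a variation $\zeta=(\zeta_j)$ with $\zeta_j\in\ker\partial_\theta F(x_{j-1},\theta_j^0)$. All intermediate points are stationary to first order. Hence
$$p\,D^2\psi(\theta^0)(\zeta,\zeta)=\sum_{j=1}^K p_j\,\partial_\theta^2F(x_{j-1},\theta_j^0)(\zeta_j,\zeta_j),$$
where $p_j$ is $p$ pulled back through the later loops. In particular, $|p_j|\ge e^{-CK}$.

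This form has at least $(2n+4)K$ eigenvalues of modulus at least $e^{-CK}$. At least $(n+2)K$ of them have the same sign. The span of the corresponding eigenvectors meets $V$ in dimension at least $K$. We can thus choose $W\subset V$ of dimension $4n+4$ on which the form is definite with modulus at least $e^{-CK}$. By the bound on third derivatives, this holds throughout $\mathcal B$, after increasing $C$.

Let $S(\zeta)=r^{-2}p\,\psi(\theta^0+r\zeta)$ and $\lambda\ge1$. We estimate $\int e^{i\lambda S}\chi$ on a slice parallel to $W$. Definiteness shows that the set $\{|\nabla_WS|\le2t\}$ in the slice has volume at most $e^{CK}t^{4n+4}$. Remove this part with a smooth cutoff in $\nabla_WS/t$.

On the remainder, $|\nabla_WS|\ge t$, and the derivatives of $S$ of orders $2$ to $2n+4$ are bounded by $e^{CK}$. Integrating by parts $2n+2$ times along $\nabla_WS/|\nabla_WS|^2$ gives the bound $e^{CK}(\lambda t^2)^{-2n-2}$ for $t\le1$. With $t=\lambda^{-1/4}$, both contributions are at most $e^{CK}\lambda^{-n-1}$.

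Integrating over the slices and normalizing costs another factor $e^{CK}$. To see this, let $\omega_l$ be the volume of the unit $l$-ball and take $l=\dim V\le dK$. Then $\int\chi\ge2^{-l}\omega_l$ and $\omega_{l-4n-4}\le l^{4n+4}\omega_l$.

The Fourier transform of the law of $\psi$ is therefore bounded at $\xi$ by
$$e^{CK}\min\{1,(r^2|\xi|)^{-n-1}\}.$$
By Fourier inversion, this law has density at most $e^{CK}r^{-2n}$. So (4) has probability at most $e^{CK}r^{-2n}w^n$. Summing over the sets in (3) gives
$$1\le e^{CK}r^{-2n}w=e^{CK}w^{1/2}\le e^{CK}r,$$
which is false for large $M$.

*Step 4: the paths of the game.* Given large $T$, choose $M=\lfloor cT\rfloor$ so that the test inputs have duration at most $T$. Let $\mathcal G$ be as in the theorem. By (S), each $\theta\in N^K$ has a run with at most $\nu(1+T)$ transitions whose output is within $\varepsilon$ of the reference values at the sample times.

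The *type* of a run consists of its initial location, its sequence of transitions, and the number of transitions taken by each sample time. There are $O(T)$ sample times, so the number $\mathcal N$ of types of these runs satisfies
$$\log\mathcal N\le C\nu T\log|\mathcal G|.\tag{5}$$

For one such type, let $P$ be the set of all $\theta\in\Theta^K$ for which a run of that type has input $u_\theta$. For a fixed type, the clock values are affine functions of the transition times. Guards and invariants are convex, and an invariant need only be checked at both ends of a stay. The conditions on sample times and switching times are linear. Thus $P$ is a projection of a convex set, and is convex.

The type determines the sampled outputs. By (C), every point of $P$ is feasible.

*Step 5: counting.* John's theorem [21] states that a compact convex set in $\mathbb R^l$ contains an ellipsoid whose $l$-fold dilation about its center contains the set. Apply it to the closure of $P$ in its affine hull. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the semiaxes, padded with zeros. They are at most $\sqrt K$. The relative interior of the ellipsoid lies in $P$, so Step 3 gives $\sigma_{(d-n-1)K}\le r$.

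Put $D=(d-n)K$. Every orthogonal projection of $P$ to a $D$-dimensional subspace has volume at most
$$(2dK)^D\sigma_1\cdots\sigma_D\le e^{CK\log K}r^K.$$
The projection of $N^K$ to its tangent space at $(\theta^*,\dots,\theta^*)$ has volume at least $c^K$. Since the sets $P$ cover $N^K$,
$$\log\mathcal N\ge K\log(1/r)-CK\log K\ge cM^2 .$$
Together with (5), this proves the theorem. ∎

**Remark 2.** Step 4 is the only step that involves the game, and it uses only convexity along a path. The same bound therefore holds for linear hybrid automata with the same labels and rate restriction.

## 6. Conditions for Completeness

We can now characterize the systems that have complete abstractions.

**Theorem 2.** *Let $\Gamma$ be controllable and nondegenerate. The following are equivalent.*

- **(a)** *All hyperbolic cycles have the same index.*
- **(b)** *Every design satisfies (H).*
- **(c)** *For every design and $\varepsilon>0$, some ordinary one-clock game is $\varepsilon$-complete up to time $\infty$ with a finite rate.*
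- **(d)** *For every design and $\varepsilon>0$, some extended timed game is $\varepsilon$-complete up to time $\infty$ with a finite rate.*

*If these conditions fail, there are a design and $\varepsilon>0$ with the following property. For each sufficiently large fixed $\nu$, the least size of a game that is $\varepsilon$-complete up to time $T$ with rate $\nu$ is $e^{\Theta(T)}$. This is true both among extended games and among ordinary one-clock games.*

*Proof.* Proposition 3 gives (a)⇒(b), Proposition 2 gives (b)⇒(c), and (c)⇒(d) is immediate.

Next we verify (B). Choose $v\in U_0$ and $z$ with $f_v(z)\ne0$. Suppose $p$ annihilates all the vectors in (B). Differentiating in $w$ shows that the functional $g\mapsto p[f_v,g](z)$ vanishes on every $\operatorname{ad}^j_{f_v}b_{v,i}$, $j\ge0$. This functional depends only on the 1-jet of $g$, so by (N2) it vanishes identically. Taking $g(z)=0$ and $Dg(z)$ arbitrary gives $p=0$.

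If (a) fails, Theorem 1 now applies and excludes (d). Together with Proposition 2, it also gives the size estimate. ∎

**Corollary 1.** *Let $\Gamma$ be controllable and nondegenerate, with a hyperbolic cycle of index zero. Then (a)–(d) hold if and only if, for every design, there are $C,\lambda>0$ such that*
$$\|\Phi(t,0)\|\le Ce^{-\lambda t}\qquad(t\ge0)$$
*along all trajectories in $Q$ with admissible inputs.*

*Proof.* The estimate gives $|p(0)|\le Ce^{-\lambda t}|p(t)|$ for a costate of an entire trajectory, and hence implies (b).

Conversely, assume (a) and (b). Close any trajectory in $Q$ into a cycle through a fixed arc, using Lemma 2. Lemma 3 with $k=0$ bounds the derivative of this cycle. Hence $\|\Phi(t,s)\|\le C$ for $t\ge s$, uniformly over such trajectories.

Suppose $\|\Phi(T,0)\|\ge1/2$ occurs for arbitrarily large $T$. Choose costates with $|p(T)|=1$ and $|p(0)|\ge1/2$. They satisfy $1/(2C)\le|p(t)|\le C$ on $[0,T]$. Translating by $T/2$ and passing to a limit contradicts (b). Thus $\|\Phi(T,0)\|<1/2$ uniformly for some $T$, and iteration gives the estimate. ∎

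## 7. Illustrative Examples

**Example 1.** Consider the damped pendulum
$$\dot x_1=x_2,\qquad \dot x_2=-\sin x_1-x_2+u,$$
with $X=\mathbb R^2$ and $U=\mathbb R$. Any smooth curve $x_1(t)$ is realized by a smooth input, and the linearization along it is controllable. Hence piecewise constant inputs also connect any two states.

At $z=0$, $v=0$, the first two brackets with $f_1$ are $(-1,1)^\top$ and $(-1,0)^\top$, so (B) holds. The hanging and upright equilibria have indices $0$ and $1$. By Theorem 1, the pendulum has a design that requires exponentially large games at every fixed rate.

**Example 2.** Let $\dot x=Ax+g(x)+u$ with $X=U=\mathbb R^n$, where $A$ has no eigenvalue on the imaginary axis. A bounded costate solves $\dot p=-pA-p\,Dg$. The exponential dichotomy of $A$ gives
$$\|p\|_\infty\le C_A\sup\|Dg\|\,\|p\|_\infty .$$
Thus (H) holds whenever $\sup\|Dg\|<1/C_A$. By Proposition 2, these systems have complete one-clock abstractions, however many eigenvalues of $A$ are unstable.

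**Example 3.** The integrator $\dot x=u$ has no hyperbolic cycles, so it satisfies (a). Its costates are constant, so it violates (b). Some nondegeneracy assumption is therefore needed in Theorem 2.

## 8. Conclusion

For controllable nondegenerate systems, the existence of complete timed game abstractions is decided by the indices of the hyperbolic cycles. If these agree, ordinary one-clock games suffice at every precision. If two differ, some design requires size exponential in the horizon. At a finite transition rate, additional clocks and affine updates change neither conclusion.

The characterization does not cover systems that are not controllable, switching without a dwell time, or games with an unbounded transition rate. For systems that are not controllable, (H) remains sufficient, and a necessary and sufficient condition remains to be found.
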